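# Minimax sliced inverse regression under unbounded heteroscedasticity by trimmed splines

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many observations are needed to find the structural dimension and the central dimension reduction (CDR) space when the inverse regression is heteroscedastic. The predictor is standardized, the linearity and coverage conditions hold, and the structural dimension is bounded. The response density is bounded above and below, and the inverse regression curve has known Hölder smoothness $m>1/4$. The variance function is only assumed to be bounded in $L^r$ for a known $r\in[1,2]$, and no moment of the predictor beyond the second is required. Our upper and lower bounds match up to constants, jointly in the number of predictors, the smallest nonzero eigenvalue and the accuracy. For at most two values of $r$, a logarithmic gap remains. Both sample sizes have three terms, and the third disappears when the variance function is known. Hence not knowing the weight function can cost a polynomial factor when $r<2$, while it costs at most a constant when $r=2$. The bounds are attained by a trimmed least squares spline and a determinantal criterion of BIC type.

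**Keywords:** dimension reduction, heteroscedasticity, minimax rate, sliced inverse regression, spline, structural dimensionality

**MSC(2020):** 62H12, 62G08, 62C20

## 1 Introduction

Let $Y$ be a response and $X\in\mathbb R^p$ a standardized predictor. The CDR space $V=S_{Y|X}$ is the smallest subspace such that

$$Y\perp\!\!\!\perp X\mid P_VX, \tag{1.1}$$

where $P_V$ is the orthogonal projection onto $V$. Its dimension $K$ is the structural dimension. Sliced inverse regression (SIR, see [1, 2]) works with the curve $f(y)=E(X|Y=y)$ and the matrix $\Lambda=\mathrm{Cov}(f(Y))$. The linearity condition

$$E(X|P_VX)=P_VX \tag{1.2}$$

gives $\mathrm{Span}(\Lambda)\subseteq V$, and the coverage condition asks for equality.

Root-$n$ normality was proved for slicing in [3, 4], for kernels in [5], and for least squares splines by Zhu and Yu [6]. To avoid a loss of efficiency under heteroscedasticity, Zhu and Yu weighted the spline by the inverse of the variance function. Under fourth moments they found the same limit with and without weights, and they noted that the weights must be estimated in practice. Following [7], they also selected $K$ by a Bayes information criterion (BIC). In their simulation with $t_3$ predictors, it usually selected too many directions.

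These findings raise three questions. How weak can a direction be and still be found under heteroscedasticity? When does knowledge of the weights help? Can the data replace that knowledge?

The sharp results known to us do not answer these questions. Write $\lambda$ for a lower bound on the smallest nonzero eigenvalue of $\Lambda$. For bounded $K$ and without sparsity, the minimax squared error for $V$ in [8, 9] is $p/(n\lambda)$. The boundary for detecting one dense direction in [10] is $\lambda\asymp\sqrt p/n$. Those results concern Gaussian predictors and models in which the number of slices need not grow as $\lambda$ decreases.

We assume that $f$ is $m$-Hölder with $m>1/4$, and that

$$\mathrm{Cov}(X|Y=y)\preceq w(y)\mathbf I,\qquad E\,w(Y)^r\le M^r,\qquad 1\le r\le 2 .$$

We also assume linearity, coverage, a known bound on $K$, and a response density bounded above and below. The precise conditions are in Subsection 5.1. Put

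$$\kappa=\frac1{4-r},\qquad \beta_1=1+\frac1{4m},\qquad \beta_2=1+\frac1{r(2m+1)},\qquad \beta_3=1+\frac{1-\kappa}{2m},$$

and

$$\begin{aligned}
n_1(x)&=\sqrt x\,\lambda^{-\beta_1}+\sqrt x\,\lambda^{-\beta_2}+x^\kappa\lambda^{-\beta_3},\\
n_2(x)&=\sqrt x\,\lambda^{-\beta_1}+x\,\lambda^{-\beta_2}+x^\kappa\lambda^{-\beta_3}.
\end{aligned}\tag{1.3}$$

For small $\lambda$, we prove that the minimax sample size has order $n_1(p)$ for determining $K$, and order $n_2(p/\delta^2)$ for estimating $V$ within a small distance $\delta$. The constants do not depend on $p$, $\lambda$ or $\delta$. At no more than two values of $r$, the upper bounds carry an extra logarithmic factor. If $w$ is known, the same statements hold with the third terms deleted. This contrasts with linear regression, where unknown heteroscedasticity can be adapted to at no first-order cost [11, 12].

Several ingredients have precedents. The exponent $\beta_1$ comes from classical signal detection [13]. Detection with known unequal variances is treated in [14, 15]. Li and Neykov [16] observe that variance concentrated on a small set can spoil regression rates, which is the mechanism behind $\beta_2$. Our lower bound for the third term adapts the heavy and light elements of closeness testing [17, 18]. Repeated halving of the dimension appears in robust mean estimation [19], and estimation of a spectrum through products of independent factors appears in [20].

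Section 2 introduces the trimmed spline and estimates the CDR space. Section 3 treats the structural dimension, and Section 4 works out some examples. The assumptions and proofs are collected in the Appendix.

## 2 Spline approximation

The parameters $m,r,M$ and an upper bound $\bar K$ for $K$ are fixed and known. Let $\mathcal P$ be the class of laws satisfying conditions (i)–(iv) of Subsection 5.1. Let $\mathcal P(\lambda)$ be the subclass with $K\ge1$ and $\lambda_K(\Lambda)\ge\lambda$, where eigenvalues are listed in decreasing order. We observe $n\ge1$ independent copies of $(X,Y)$, and the estimators take $\lambda$ as an input.

The positive constants $c,C,c_0,C_0,\lambda_0$ depend only on $m,r,M,\bar K$, and we always take $0<\lambda\le\lambda_0\le1/2$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the norm of $L^2([0,1],dy)$. Integrals are with respect to $dy$.

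### 2.1 The trimmed spline

For a power of two $J$, cut $[0,1]$ into $J$ equal intervals, called the cells of level $J$. Let $\mathbb S_J$ consist of the functions that are polynomials of degree less than $\lceil m\rceil$ on each cell. These are splines whose knots have full multiplicity.

Let $\Pi_J$ be the orthogonal projection onto $\mathbb S_J$. For a cell $I$ of level $J$, let $D_I$ be the orthogonal projection onto the functions in $\mathbb S_{2J}\ominus\mathbb S_J$ supported on $I$, as in [21]. These operators act on each coordinate of a curve.

Given $0<\epsilon\le1/2$, let $J_0$ and $J_1$ be the smallest powers of two with $\lambda J_0^{2m+1}\ge1$ and $J_1^{-2m}\le\epsilon^2\lambda$. Put

$$N_J=\lambda J^{2m+1},\qquad w_J=(J/N_J)^{1/r},\qquad a_J=C_0\sqrt{\lambda/N_J}.$$

A *batch* consists of $2\bar K$ disjoint subsamples of a common size $n'$. It yields least squares fits $\hat f_1,\dots,\hat f_{2\bar K}$ of $X$ on $\mathbb S_{J_1}$. Set $\nu=c_0^2\epsilon n'$, with $c_0$ and $C_0$ as in Lemma 5.1.

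A *band* $T$ is one of three operators: the identity (the full band), $\mathrm{Id}-\Pi_{J_c}$ (the high band), or $\Pi_{J_c}$ (the low band). The level $J_c\in[J_0,J_1]$ is specified in Section 3. Fix a band, a subspace $H\subseteq\mathbb R^p$ of dimension $d$, and a number $q\ge d$. The *trimmed version* of a fit $\hat f$ is

$$g=TP_H\hat f-\sum_{J_0\le J<J_1}\ \sum_{I\text{ of level }J}\chi_I\,D_ITP_H\hat f, \tag{2.1}$$

with indicators $\chi_I$ defined below. We write $g_b$ for the trimmed version of $\hat f_b$.

#### 2.1.1 Unknown variance function case

Define

$$\epsilon_J^4=\frac{w_J}{\nu\lambda}\Big(\frac qd+\sqrt{qN_J}+q^\kappa N_J^{1-\kappa}\Big),\qquad
t_J=\frac{w_J}{\epsilon_J^2}\max\Big(1,\frac{w_JN_J}{\nu\lambda}\Big)+\frac{4\nu a_J^2}{d}. \tag{2.2}$$

Set $\chi_I=1$ if $\|D_IP_H\hat f\|_2^2>dt_J/\nu$, and $\chi_I=0$ otherwise. Thus the *large* coefficients are discarded. We take $n'$ to be the smallest integer for which

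$$\sum_{J_0\le J\le J_1}\epsilon_J\le\epsilon,\qquad n'\ge C_0J_1\ln(J_1/\epsilon),\qquad\text{and, for the full band,}\quad qw_{J_0}\le\epsilon^2\nu\lambda. \tag{2.3}$$

#### 2.1.2 Known variance function case

On each cell of level $J_1$, let

$$W=c_0\epsilon\,\frac{J_1}{n'}\sum_i w(Y_i), \tag{2.4}$$

where the sum runs over the responses of the batch in that cell. Let $W_I$ be the average of $W$ over $I$. When $w$ is known, delete $q^\kappa N_J^{1-\kappa}$ from (2.2), take $t_J=w_J/\epsilon_J^2$, and set $\chi_I=1\{W_I>t_J\}$. The batch size is again given by (2.3).

### 2.2 Estimation of the CDR space

Our basic matrix is

$$A=\int (P_H\hat f_2)\,g_1^{\mathrm T}, \tag{2.5}$$

viewed as an operator on $H$. Only one factor is trimmed, since trimming both could create spurious directions when the errors are skewed.

With two moments, $A$ may have many large singular values that are pure noise. We therefore reduce the dimension gradually. Fix a small $\eta>0$, and put $\eta_k=\eta2^{-\vartheta k}$, where the constant $\vartheta>0$ is given in Subsection 5.2.

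**Halving.** Start from $H_0=\mathbb R^p$. While $d_k=\dim H_k>8\bar K$, compute (2.5) from a fresh batch with $H=H_k$, $q=d_k$ and $\epsilon=\eta_k^2$. Let $H_{k+1}$ be spanned by the leading $\lfloor d_k/2\rfloor$ right singular vectors. Call the last subspace $\hat H$.

To estimate $V$ within distance $\delta$, run the halving with the full band. Then take a fresh batch with $H=\hat H$, $q=p/\delta^2$ and $\epsilon=\eta^2$, and form $B=\int\hat f_2g_1^{\mathrm T}$. Let $\hat V$ be spanned by the left singular vectors of $B$ whose singular values are at least $\lambda/(4M)$.

**Theorem 1.** *Let $p\ge3$ and $0<\delta\le1/20$.*

(a) *Assume condition* (v) *of Subsection 5.1. For each $\alpha\in(0,1)$ there are $\eta$ and $C_\alpha$, depending only on $\alpha,m,r,M,\bar K$, such that $n\ge C_\alpha n_2(p/\delta^2)$ implies*

$$\inf_{\mathcal P(\lambda)}\Pr(\|P_{\hat V}-P_V\|\le\delta)\ge1-\alpha .$$

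*Without* (v)*, this holds for $n\ge C_\alpha n_2(p/\delta^2)\ln^4(1/\lambda)$.*

(b) *If $n\le c\,n_2(p/\delta^2)$, then every estimator $\tilde V$ satisfies*

$$\sup_{\mathcal P(\lambda)}\Pr(\|P_{\tilde V}-P_V\|>\delta)>1/4 .$$

## 3 Estimating the structural dimensionality

The dimension can be determined from samples too small to locate $V$. To do so, we locate only the high-frequency part of the curve. The low-frequency part enters through polynomials that require no estimated direction.

Take $J_1$ corresponding to $\epsilon=\eta^2$. Let $J_c$ be the smaller of $J_1$ and the first power of two $J$ with $N_J\ge p$. It stays fixed throughout this section.

If $J_c=J_1$, set $\hat\Gamma=0$. Otherwise, run the halving with the high band. Compute (2.5) for that band from a fresh batch with $H=\hat H$, $q=\dim\hat H$ and $\epsilon=\eta^2$, and set

$$\hat\Gamma=(A+A^{\mathrm T})/2+\eta\lambda P_{\hat H}.$$

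Next take a fresh batch with the low band, $H=\mathbb R^p$, $q=p$ and $\epsilon=\eta^2$. Put $A_b=\hat\Gamma+\int g_{2b-1}g_{2b}^{\mathrm T}$ for $1\le b\le\bar K$. Define $\hat e_0=1$ and

$$\hat e_k=\frac1{k!}\sum_{\sigma}\mathrm{sgn}(\sigma)\sum_{i_1,\dots,i_k=1}^p\ \prod_{b=1}^kA_b[i_b,i_{\sigma(b)}], \tag{3.1}$$

where $\sigma$ runs over the permutations of $\{1,\dots,k\}$. The inner sum is a product of traces, one for each cycle of $\sigma$. If all the $A_b$ were equal, $\hat e_k$ would be the $k$th elementary symmetric function of their eigenvalues.

Let $\hat K$ maximize

$$G(k)=\ln|\hat e_k|-k\ln\tau,\qquad \tau=\frac{\lambda}{2^{9\bar K+4}M}, \tag{3.2}$$

over $0\le k\le\bar K$. Write $K_\lambda$ for the number of eigenvalues of $\Lambda$ that are at least $\lambda$.

**Theorem 2.** *Let $p\ge2$.*

(a) *Assume condition* (v) *of Subsection 5.1. For each $\alpha\in(0,1)$ there are $\eta$ and $C_\alpha$, depending only on $\alpha,m,r,M,\bar K$, such that $n\ge C_\alpha n_1(p)$ implies*

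$$\inf_{\mathcal P}\Pr(K_\lambda\le\hat K\le K)\ge1-\alpha .$$

*In particular, $\Pr(\hat K=K)\ge1-\alpha$ on $\mathcal P(\lambda)$. Without* (v)*, this holds for $n\ge C_\alpha n_1(p)\ln^4(1/\lambda)$.*

(b) *If $n\le c\,n_1(p)$, then every estimator $\tilde K$ satisfies $\sup_{\mathcal P(\lambda)}\Pr(\tilde K\ne K)>1/4$.*

Part (a) bounds the probability of overestimation for the whole procedure, however small the nonzero eigenvalues are. The next theorem measures the value of knowing the weights.

**Theorem 3.** *Suppose that a function $w$ satisfying condition* (iv) *is given. Delete the term $x^\kappa\lambda^{-\beta_3}$ from both lines of* (1.3)*. Then parts* (a) *of Theorems 1 and 2 hold for the trimming of Subsection 2.1.2, uniformly in $w$. Parts* (b) *hold for the laws that satisfy* (iv) *with one suitable known $w$, which may depend on $p,\lambda,\delta$.*

## 4 Illustrative examples

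### 4.1 Four moments

Let $p$ be fixed and $E\|X\|^4$ bounded, as in [6]. Then (iv) holds with $r=2$ and $w(y)=E(\|X\|^2|Y=y)$. Here $\kappa=1/2$ and $\beta_3=\beta_1$, so knowing $w$ changes neither minimax order. This parallels the equality of the weighted and unweighted limits in [6].

Theorem 2 finds eigenvalues down to order $n^{-4m/(4m+1)}$, which is $n^{-16/17}$ for $m=4$. The criterion of [6] retains a second direction only if its estimated eigenvalue is at least $\sqrt{2\ln n/(np)}$ times the largest one.

### 4.2 The price of unknown weights

Take $m=1$ and $r=3/2$. The sample size for determining $K$ has order

$$\sqrt p\,\lambda^{-5/4}\quad\text{if $w$ is known},\qquad \sqrt p\,\lambda^{-5/4}+p^{2/5}\lambda^{-13/10}\quad\text{if it is not}.$$

No method of estimating the variance function can close this gap.

More generally, assume (v) and fix $p$ and $\delta$. In both problems, the ratio of the two sample sizes is unbounded as $\lambda\to0$ exactly when $r<2$ and $r(3-r)>2m(2-r)^2$. For every $m$, this includes all $r<2$ close enough to 2. On the other hand, the ratio stays bounded once $p\ge\lambda^{-1/(2m)}$.

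### 4.3 Many predictors

For fixed $\lambda$, determining $K$ takes $n\asymp\sqrt p$ observations, while locating $V$ takes $n\asymp p/\delta^2$. Under (v), solving for $\delta$ in Theorem 1 gives the optimal squared error

$$\delta^2\asymp p\Big\{\frac1{n\lambda^{\beta_2}}+\frac1{(n\lambda^{\beta_1})^2}+\frac1{(n\lambda^{\beta_3})^{4-r}}\Big\},$$

whenever the right side is below a small constant. Since $\beta_2>1$, even the term of order $1/n$ exceeds the rate $p/(n\lambda)$ of [8, 9] by a power of $1/\lambda$.

## 5 Appendix

### 5.1 Some assumptions

Fix $m>1/4$, $r\in[1,2]$, $M\ge5$ and an integer $\bar K\ge2$.

(i) $E(X)=0$ and $\mathrm{Cov}(X)=\mathbf I$. The CDR space $V$ exists, satisfies (1.2), equals $\mathrm{Span}(\Lambda)$, and has dimension $K\le\bar K$.

(ii) With $\ell=\lceil m\rceil-1$, we have $\|f^{(j)}(y)\|\le M$ for $0\le j\le\ell$, and $\|f^{(\ell)}(y)-f^{(\ell)}(y')\|\le M|y-y'|^{m-\ell}$ on $[0,1]$.

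(iii) $Y$ has a density on $[0,1]$ with values in $[1/M,M]$.

(iv) $\mathrm{Cov}(X|Y=y)\preceq w(y)\mathbf I$ for a function $w$ with $Ew(Y)^r\le M^r$.

(v) $r\ne4m/(2m+1)$ and $r(3-r)\ne2m(2-r)^2$.

**Remark 5.1.** No smoothness of $w$ is assumed. If $r=1$ and $M\ge p$, then (iv) follows from the standardization. Condition (v) concerns only the parameters, and excludes at most two values of $r\in[1,2]$. The cost of estimating the standardization is not included in our results. We do not treat adaptation to $(m,r)$ or a growing $\bar K$, and the constants are not tuned for practical use.

### 5.2 Proofs of theorems

We use the lemmas of Subsection 5.3. Throughout, $\eta$ is sufficiently small.

**The number of observations used.** The three terms of $\epsilon_J^4$ are proportional to powers of $J$, with exponents

$$-\frac{2m}r,\qquad m+\frac12-\frac{2m}r,\qquad(2m+1)(1-\kappa)-\frac{2m}r .$$

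Under (v) none of these is zero, so $\sum_J\epsilon_J\le C(\epsilon_{J_0}+\epsilon_{J_1})$. Without (v), the bound has an extra factor $\ln(2J_1)$, which gives the stated fourth power of the logarithm.

At the two ends,

$$N_{J_0}\asymp1,\qquad w_{J_0}\asymp\lambda^{1-\beta_2},\qquad w_{J_1}\le1,\qquad N_{J_1}\le\epsilon^{-C}\lambda^{-1/(2m)} .$$

Also $\beta_1>1/(2m)$, which takes care of the second requirement in (2.3). Hence, for a constant $C_1$, a batch uses at most $\epsilon^{-C_1}n_2(q)$ observations for the full band. For the other bands $q=d$, and it uses at most $\epsilon^{-C_1}n_1(q)$.

Since $\kappa\ge1/3$, we have $n_i(d_k)\le2^{-k/3}n_i(p)$. With $\vartheta=1/(12C_1)$, the bounds on the batch sizes in the halving decrease geometrically. The totals are therefore at most $C\eta^{-2C_1}n_2(p/\delta^2)$ for $\hat V$, and $C\eta^{-2C_1}n_1(p)$ for $\hat K$.

**Two bounds used in both proofs.** Let $T$ be the band used in the halving. Put $\Gamma_T=\int Tf(Tf)^{\mathrm T}$ and $\Gamma=P_{\hat H}\Gamma_TP_{\hat H}$, and let $S=\Gamma+\lambda\mathbf I$ on $\hat H$. By Lemma 5.4 and $(a+b)^2\le2a^2+2b^2$, with probability at least $1-C\eta^2$,

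$$\tfrac12\Gamma_T-C\eta\lambda\mathbf I\preceq\Gamma\preceq2\Gamma_T+C\eta\lambda\mathbf I. \tag{5.1}$$

Consider the batch that follows the halving. Since $\dim\hat H\le8\bar K$, Lemmas 5.1 and 5.3 and Markov's inequality give, with probability at least $1-C\eta^2$,

$$|x^{\mathrm T}(A-\Gamma)x|\le\eta\,x^{\mathrm T}Sx\qquad\text{for all }x\in\hat H. \tag{5.2}$$

We also use $M^{-1}\Lambda\preceq\int ff^{\mathrm T}\preceq M\Lambda$, which follows from (iii).

*Proof of Theorem* 1(a). By Lemma 5.1, $P_{V^\perp}B=\int P_{V^\perp}Z_2\,g_1^{\mathrm T}$. That lemma and Lemma 5.3 give

$$E\|P_{V^\perp}BS^{-1/2}\|_F^2\le\frac p\nu E\int W\|S^{-1/2}g_1\|^2\le C\eta^4\delta^2\lambda .$$

Thus, with probability at least $1-C\eta^2$, we have (5.1), (5.2) and $\|P_{V^\perp}BS^{-1/2}\|\le\eta\delta\sqrt\lambda$.

By (5.1) and (5.2), $x^{\mathrm T}Ax\ge\lambda\|x\|^2/(4M)$ on a $K$-dimensional subspace of $\hat H$. Since $A=P_{\hat H}B$, it follows that $\dim\hat V\ge K$.

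Let $Bx=su$, with unit singular vectors $x,u$ and $s\ge\lambda/(4M)$. Then

$$s\ge x^{\mathrm T}Ax\ge(1-\eta)x^{\mathrm T}Sx-\lambda,$$

and so

$$\|P_{V^\perp}u\|\le\eta\delta\sqrt{2\lambda(s+\lambda)}/s\le C\eta\delta .$$

There are at most $8\bar K$ such singular vectors. Hence $\|P_{V^\perp}P_{\hat V}\|\le C\eta\delta\le\delta<1$. This forces $\dim\hat V=K$, and then $\|P_{\hat V}-P_V\|=\|P_{V^\perp}P_{\hat V}\|\le\delta$. Choose $\eta$ with $C\eta^2\le\alpha$. ∎

*Proof of Theorem* 2(a). Let $F$ be the coefficient matrix of $\Pi_{J_c}f$ in an orthonormal basis of $\mathbb S_{J_c}$, with one column for each coordinate. Put $\Lambda^\circ=F^{\mathrm T}F+\hat\Gamma$.

On the event (5.1)–(5.2), the matrix $\hat\Gamma$ is positive semidefinite and $\Lambda^\circ$ has rank at most $9\bar K$. By Weyl's inequality, its eigenvalues $\mu_i$ satisfy

$$\frac{\lambda_i(\Lambda)}{3M}-C\eta\lambda\le\mu_i\le3M\lambda_i(\Lambda)+C\eta\lambda. \tag{5.3}$$

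The same holds if $J_c=J_1$, because then $\|f-\Pi_{J_c}f\|_2^2\le C\eta^4\lambda$. Set $\mu_i=0$ for $i>p$.

Condition on such a $\hat\Gamma$, and on responses of the last batch for which Lemma 5.1 holds. Let $e_k$ be the $k$th elementary symmetric function of the $\mu_i$. We claim that

$$\{E(\hat e_k-e_k)^2\}^{1/2}\le C\eta^2\prod_{i\le k}(\mu_i+\lambda). \tag{5.4}$$

Write $S_\circ=\Lambda^\circ+\lambda\mathbf I$, $R=(\Lambda^\circ)^{1/2}S_\circ^{-1/2}$ and $\tilde F=FS_\circ^{-1/2}$. Then $\|\tilde F\|_F^2\le\|R\|_F^2\le9\bar K$. Let $\Xi_b$ be the coefficient matrix of $S_\circ^{-1/2}(g_b-\Pi_{J_c}f)$. The $\Xi_b$ are independent, and $|||\Xi_b|||\le C\eta^2$ in the norm of Lemma 5.5. Moreover,

$$\tilde A_b:=S_\circ^{-1/2}A_bS_\circ^{-1/2}=R^{\mathrm T}R+\tilde F^{\mathrm T}\Xi_{2b}+\Xi_{2b-1}^{\mathrm T}\tilde F+\Xi_{2b-1}^{\mathrm T}\Xi_{2b}. \tag{5.5}$$

The statistic (3.1) is invariant under orthogonal changes of basis, so we evaluate it in an eigenbasis of $\Lambda^\circ$. Replacing $A_b$ by $\tilde A_b$ extracts the weight $\prod_b(\mu_{i_b}+\lambda)$. A tuple with a repeated index contributes zero after summation over $\sigma$.

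Call $i$ active if $\mu_i>0$, and discard the tuples with a repeated active index. Group the remaining tuples by the positions and values of their active indices. There are at most $C$ groups. Within a group, the weight is constant and at most $\prod_{i\le k}(\mu_i+\lambda)$, and the inactive indices range freely.

For a fixed group and a fixed $\sigma$, the sum is a product of traces over the cycles of $\sigma$. Each trace involves the matrices $\tilde A_b$ of that cycle, separated by nonrandom orthogonal projections. Expand by (5.5). The terms without any $\Xi$ add up to $e_k$.

In every other term, the traces are independent, and each contains at least two of the factors $R,\tilde F,\Xi_b$ or their transposes. No $\Xi_b$ occurs twice. By Lemma 5.5, the root mean square of each trace is at most the product of the $|||\cdot|||$ norms of these factors. All the norms are bounded, and at least one is at most $C\eta^2$. This proves (5.4).

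Put $L=2^{9\bar K}$, $\gamma_k=\prod_{i\le k}(\mu_i/\tau)$ and $\gamma=\max_{0\le k\le\bar K}\gamma_k\ge1$. Then

$$\gamma_k\le e_k\tau^{-k}\le L\gamma_k,\qquad \tau^{-k}\prod_{i\le k}(\mu_i+\lambda)\le C\prod_{i\le k}\max(1,\mu_i/\tau)\le C\gamma .$$

By (5.4), with probability at least $1-C\eta^4$, we have $|\hat e_k-e_k|\tau^{-k}\le\gamma/5$ for all $k\le\bar K$. On this event, $\max_k|\hat e_k|\tau^{-k}\ge4\gamma/5$.

By (5.3), $\mu_i\ge4L\tau$ for $i\le K_\lambda$, and $\mu_i\le\tau/(4L)$ for $i>K$. Hence every $k\notin[K_\lambda,K]$ has $\gamma_k\le\gamma/(4L)$, and therefore $|\hat e_k|\tau^{-k}\le9\gamma/20$. Such a $k$ cannot maximize (3.2). The total failure probability is at most $C\eta^2\le\alpha$. ∎

*Proof of Theorems* 1(b) *and* 2(b). We use a Poisson sample of mean size $\bar n\ge100$, and prove the bounds for $n\le\bar n/100$. The Poisson sample has at least $n$ observations with probability at least $0.98$.

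**Step 1. A family of regressions.** Fix a nonzero smooth function $\psi$ supported in $(1/3,2/3)$ and symmetric about $1/2$, with $|\psi|\le1$ and $\int\psi=0$. Take an integer $J\ge2$, numbers $\sigma>0$, $0<\theta\le1/2$, $\pi_j\in[0,1]$ and $s_j\in\{0,\pm1\}$ for $j\le J$, and a unit vector $v\in\mathbb R^{p-1}$. For a small constant $c_1$, require

$$\frac1J\sum_j(\pi_j\sigma^2)^r\le2^{-r},\qquad\theta\sigma\pi_j=c_1J^{-m}\quad\text{whenever }s_j\ne0. \tag{5.6}$$

Let $Y$ be uniform on $[0,1]$. Let $U$ be $Y$ plus an independent uniform variable on $[-1/(3J),1/(3J)]$. Let $j=j(U)$ index the cell $[(j-1)/J,j/J]$ nearest to $U$. This index is uniform on $\{1,\dots,J\}$.

For a large integer $Q$, give $U$ the label $(j,\lfloor2Q\,\mathrm{dist}(3JU,\mathbb Z)\rfloor)$. As part of the prior, assign types to the labels independently. A label is *balancing* with probability $\iota=10^{-3}/\bar n$. Otherwise it is *marked* with probability $\pi_j$, and *ordinary* in the remaining case. Let $\sigma(U)$ equal $\sigma_0$, $\sigma$ or $1/2$ for these three types.

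Put $X=(X_1,\sigma(U)\xi)$, where $X_1$ is the standardized $U$. Given $(Y,U)$, the vector $\xi$ is standard normal in $\mathbb R^{p-1}$, except that for a marked label its density is multiplied by

$$1+s_ju_v,\qquad u_v=\theta\,\psi(JY-j+1)\sin(v^{\mathrm T}\xi).$$

As $Q\to\infty$, the conditional probabilities of the three types given $Y=y$ converge to their prior means, uniformly in $y$ and in prior probability. The following assertions therefore hold with prior probability tending to one.

*Standardization.* By (5.6), we can choose $\sigma_0>0$ so that $E\sigma(U)^2=1$. Since $u_v$ is odd in $\xi$, it does not change $E(\xi\xi^{\mathrm T}|Y,U)=\mathbf I$. If $Y$ is in the middle third of a cell, then $U$ is in that cell and ranges over two full periods of the label. The probability of a mark is thus constant on that third, and $\int\psi=0$ gives $E(X)=0$. Reflection about the midpoint of the cell preserves both the label and $\psi$. So $X_1$ is uncorrelated with the other coordinates, and $\mathrm{Cov}(X)=\mathbf I$.

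*Variance function.* A covariance matrix is at most twice its two-block diagonal part. Hence (iv) holds with

$$w(y)=3+2\sigma^2E(\pi_{j(U)}|Y=y). \tag{5.7}$$

Its $L^r$ norm is at most 4, by Jensen's inequality and (5.6).

*Inverse regression curve.* The first coordinate of $f$ is linear, with slope at most $\sqrt{12}$. The others are $v\sum_js_jb_j\psi(Jy-j+1)$, where $b_j\asymp c_1J^{-m}$. So (ii) holds for small $c_1$. The matrix $\Lambda$ has an eigenvalue at least $1/2$ along the first axis $\mathbf e_1$. If $N$ of the $s_j$ are nonzero, it has an eigenvalue of order $NJ^{-2m-1}$ along $(0,v)$. Its other eigenvalues vanish.

*CDR space.* The space $\mathrm{Span}(\Lambda)$ satisfies (1.1) and (1.2), because given $Y$ and the projection of $X$ on it, the remaining coordinates are centered normal with variance $\sigma(U)^2$.

Conversely, the conditional law of $Y$ given $X$ determines $U$ through its support. If $N\ge1$, it also determines $\sin(v^{\mathrm T}\xi)$ for $U$ in a set of positive measure. Since $X$ has a positive density on a slab, this law is almost everywhere invariant under translations within the slab orthogonal to any subspace satisfying (1.1). Every such subspace therefore contains $\mathbf e_1$, and also $(0,v)$ if $N\ge1$. Thus $V=\mathrm{Span}(\Lambda)$.

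**Step 2. Three priors.** In each case, the constant in the choice of $J$ is small enough to make the eigenvalue along $(0,v)$ at least $\lambda$.

In Case 1, take $N=J\asymp\lambda^{-1/(2m)}$. In Case 2, take $N=1$ and $J\asymp\lambda^{-1/(2m+1)}$. In both cases, the first $N$ cells have $\pi_j=1$ and independent uniform signs $s_j$, and the others have $\pi_j=s_j=0$. Set $\sigma^2=(J/N)^{1/r}/2$, determine $\theta$ by (5.6), and put $\mu=\bar n/J$.

In Case 3, take

$$J\asymp\lambda^{-1/(2m)},\qquad\theta=\tfrac12,\qquad\pi=16c_1^2J^{-2m},\qquad\sigma^2=\frac1{4\pi},\qquad\mu=\frac{\bar n\pi}J .$$

Assume that $\mu\le1$ and $\bar n\ge2J$. Independently, each cell is *heavy* with probability $\mu^r/200$, and *light* otherwise. A heavy cell has $\pi_j=J/\bar n$ and $s_j=0$. A light cell has $\pi_j=\pi$ and an independent uniform sign. With probability at least $0.99$, there are at most $\mu^rJ/2$ heavy cells. Then (5.6) holds and $N\ge J/2$.

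In each case, the null prior is obtained by setting all $s_j=0$. The null laws have $K=1$, and the others have $K=2$.

For large $Q$, each prior gives mass at least $0.98$ to $\mathcal P(\lambda)$. Also, with probability at least $0.99$, the observed labels are distinct and none is balancing. We may therefore pass to the experiment in which observations are marked independently with probabilities $\pi_j$, none is balancing, and the marks are revealed. Denote its prior mixtures by $\mathbb P_0$ and $\mathbb P_v$. An estimator with error probability at most $1/4$ on $\mathcal P(\lambda)$ has error probability at most $0.3$ under each of them.

**Step 3. Likelihood bounds.** Let $\mathbb L_v=d\mathbb P_v/d\mathbb P_0$ and $\mathrm h^2(v,v')=E_0(\sqrt{\mathbb L_v}-\sqrt{\mathbb L_{v'}})^2$. We show that

$$E_0\mathbb L_v\mathbb L_{v'}\le\exp\{\mathcal I_1(v^{\mathrm T}v')^2\},\qquad \mathrm h^2(v,v')\le\mathcal I_2\|v-v'\|^2, \tag{5.8}$$

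with the following values.

| Case | $\mathcal I_1$ | $\mathcal I_2$ |
|---|---|---|
| 1 | $C(\bar n\lambda^{\beta_1})^2$ | $C(\bar n\lambda^{\beta_1})^2$ |
| 2 | $C(\bar n\lambda^{\beta_2})^2$ | $C\bar n\lambda^{\beta_2}$ |
| 3 | $C(\bar n\lambda^{\beta_3})^{4-r}$ | $C(\bar n\lambda^{\beta_3})^{4-r}$ |

The cells are independent. Consider a cell that may carry a sign, and suppose that it has $k$ marked observations. Its likelihood ratio is

$$L_v=1-b+\frac b2\Big\{\prod_{i=1}^k(1+u_{v,i})+\prod_{i=1}^k(1-u_{v,i})\Big\}.$$

Here $b=1$ in Cases 1 and 2. In Case 3, $b$ is the posterior probability that the cell is light, given its marked and unmarked counts.

For one marked observation,

$$\varrho_{vv'}:=E_0u_vu_{v'}=\theta^2\|\psi\|_2^2e^{-1}\sinh(v^{\mathrm T}v').$$

Thus $|\varrho_{vv'}|\le\theta^2|v^{\mathrm T}v'|$ and $0\le\varrho_{vv}-\varrho_{vv'}\le\theta^2\|v-v'\|^2/2$. Given the counts, $(L_v-1)(L_{v'}-1)$ has mean $b^2\Phi_k(\varrho_{vv'})$, where

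$$\Phi_k(x)=\tfrac12\{(1+x)^k+(1-x)^k\}-1 .$$

We have $\Phi_k(0)=\Phi_k'(0)=0$, and $|\Phi_k''|\le k(k-1)(1+\theta^2)^k$ on $[-\theta^2,\theta^2]$. The arithmetic-geometric mean inequality gives $L_v\ge(1-\theta^2)^{k/2}\ge(1+\theta^2)^{-k}$.

Now use $(\sqrt L-\sqrt{L'})^2\le(L-L')^2/L$ and the subadditivity of $\mathrm h^2$ over cells. Both inequalities in (5.8) then hold with

$$\mathcal I=\theta^4\sum_{\text{cells}}E_0\{b^2k(k-1)(1+\theta^2)^{2k}\}. \tag{5.9}$$

In Cases 1 and 2, $k$ is Poisson with mean $\mu$. Put $z=\mu\theta^2$. Direct summation gives $E_0L_vL_{v'}=\cosh(\mu\varrho_{vv'})$, so we may take $\mathcal I_1=Nz^2$. If $z\le1$, then (5.9) is at most $CNz^2$.

For any $z$, revealing the signs can only increase $\mathrm h$. The squared Hellinger distance between Poisson processes is at most that between their intensities. Hence

$$\mathrm h^2\le N\mu E_0(u_v-u_{v'})^2\le Nz\|v-v'\|^2 .$$

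So we may take $\mathcal I_2=CN\min(z,z^2)$. Since $z\asymp\bar n\lambda/(N\sigma^2)$, the first two rows follow.

In Case 3, the two counts are independent Poisson variables given the kind of cell. Their means are $(\mu,\bar n/J-\mu)$ for a light cell and $(1,\bar n/J-1)$ for a heavy one. Write $p_L$ and $p_H$ for these two mass functions. The null probability of the counts $(k,k')$, multiplied by $b^2$, is at most $200\mu^{-r}p_L^2/p_H$. Moreover,

$$\sum_{k'}\frac{p_L(k,k')^2}{p_H(k,k')}=\frac{e^{1-2\mu}\mu^{2k}}{k!}\exp\Big\{\frac{(1-\mu)^2}{\bar n/J-1}\Big\}\le\frac{e^2\mu^{2k}}{k!}.$$

Only $k\ge2$ contributes to (5.9). Hence $\mathcal I\le CJ\mu^{4-r}$. Since $\mu\asymp\bar n\lambda/J$, this is the third row.

**Step 4. Conclusion.** For the dimension, draw $v$ uniformly from $\{\pm(p-1)^{-1/2}\}^{p-1}$. For independent draws, $v^{\mathrm T}v'$ is sub-Gaussian with variance factor $1/(p-1)$. If $\mathcal I_1\le cp$, then (5.8) bounds the chi-square divergence of the resulting mixture from $\mathbb P_0$ by

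$$\{1-2\mathcal I_1/(p-1)\}^{-1/2}-1\le0.01 .$$

The two error probabilities cannot then both be at most $0.3$.

For the space, put $\rho=10\delta$ and

$$v_\omega=\big(\sqrt{1-\rho^2},\ \rho\,\omega/\sqrt{p-2}\big),\qquad\omega\in\{\pm1\}^{p-2}.$$

The distance between two of the corresponding projections is at least $\|v_\omega-v_{\omega'}\|/\sqrt2$. If $\tilde V$ is within $\delta$ of the truth, the nearest member of this family has at most a fraction $0.02$ of wrong signs. An estimator with error probability at most $0.3$ thus gives an expected fraction at most $0.32$.

By Assouad's lemma [22], the worst expected fraction is at least $(1-t)/2$, where $t$ is the largest total variation distance between neighbors. By (5.8), $t\le2\rho\sqrt{\mathcal I_2/(p-2)}$. This is a contradiction if $\mathcal I_2\le cp/\delta^2$.

Let $x=p$ for the dimension and $x=p/\delta^2$ for the space. By the table, we may take $\bar n$ to be a small constant times any one of the three terms in the relevant line of (1.3). If this gives $\bar n<100$, there is nothing to prove for that term.

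Case 3 is needed only for $x\le J$, since otherwise the third term is at most a constant times the first. For $x\le J$, our choice gives $\mu\le1$. It also gives $\bar n\ge2J$ for $\lambda\le\lambda_0$, because $\beta_3\ge\beta_1>1/(2m)$. ∎

*Proof of Theorem* 3. The lemmas below cover both trimming rules. The proofs of parts (a) therefore apply, and the third term is absent from the count of observations. For parts (b), use Case 1 or Case 2, whichever gives the larger bound. In either case, the function (5.7) is the same for all laws in the priors. ∎

### 5.3 Some useful lemmas

**Lemma 5.1.** *For suitable $c_0$ and $C_0$, with probability at least $1-\epsilon$, the responses of a batch are such that $\int W^r\le1$ and the following holds conditionally on them.*

*We have $\hat f_b=\tilde f_b+Z_b$, where $\tilde f_b$ is nonrandom, takes values in $V$, and satisfies*

$$\|\tilde f_b-f\|_2\le C\epsilon\sqrt\lambda,\qquad\|D_I\tilde f_b\|_2\le a_J\quad\text{for cells of level }J<J_1 .$$

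*The $Z_b$ are centered. Their restrictions to the cells of level $J_1$ are independent over cells and over $b$. For every nonrandom square integrable curve $\phi$,*

$$E\Big(\int\phi^{\mathrm T}Z_b\Big)^2\le\frac1\nu\int W\|\phi\|^2. \tag{5.10}$$

*Proof.* On a cell of level $J_1$, let $\varphi$ be the vector of Legendre polynomials of degree less than $\lceil m\rceil$, orthonormal for the uniform law on the cell. For one subsample, let $\hat G=(J_1/n')\sum_i\varphi(Y_i)\varphi(Y_i)^{\mathrm T}$, summed over the cell. Its mean has eigenvalues in $[1/M,M]$.

By Bernstein's inequality for each entry and (2.3), all these matrices have eigenvalues in $[1/(2M),2M]$, with probability at least $1-CJ_1e^{-cn'/J_1}\ge1-\epsilon/2$. Each cell then holds at most $Cn'/J_1$ responses. On the cell,

$$\hat f_b(y)=\sum_i\omega_i(y)X_i,\qquad|\omega_i(y)|=\frac{J_1}{n'}\,|\varphi(y)^{\mathrm T}\hat G^{-1}\varphi(Y_i)|\le\frac{CJ_1}{n'} .$$

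Put $\tilde f_b=\sum_i\omega_if(Y_i)$. It takes values in $V$, as $f$ does. The weights reproduce polynomials, so Taylor's formula gives $\sup_y\|\tilde f_b(y)-f(y)\|\le CJ_1^{-m}$. Since $D_I$ annihilates the Taylor polynomial of $f$ on $I$, both bounds on $\tilde f_b$ follow.

The errors $X_i-f(Y_i)$ are conditionally independent and centered. By (iv) and the Cauchy–Schwarz inequality on each cell, the left side of (5.10) is at most

$$\sum_iw(Y_i)\Big\|\int\omega_i\phi\Big\|^2\le\frac C{c_0\epsilon n'}\int W\|\phi\|^2 .$$

Finally, Hölder's inequality and the bound on the cell counts give $\int W^r\le C(c_0\epsilon)^r\sum_iw(Y_i)^r/n'$. For small $c_0$, Markov's inequality makes this at most 1, outside an event of probability $\epsilon/2$. ∎

In Lemmas 5.2, 5.3 and 5.5, we condition on $H$ and on responses as in Lemma 5.1. All curves are projected onto $H$, and we omit $P_H$. Put $h=Tf$. A trimmed fit decomposes as $g=\bar f+\zeta$, where

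$$\bar f=T\tilde f-\sum_I\chi_ID_IT\tilde f,\qquad\zeta=\zeta_*+\sum_I\zeta_I,\qquad\zeta_*=\Pi_{J_0}TZ,\qquad\zeta_I=(1-\chi_I)D_ITZ .$$

The $\zeta_I$ of one level are independent.

Jensen's inequality gives $\sum_IW_I^r\le J$ at level $J$. A curve $\phi$ with coordinates in $\mathbb S_{2J}$ and support in $I$ satisfies

$$\sup_y\|\phi(y)\|^2\le CJ\|\phi\|_2^2,\qquad\int W\|\phi\|^2\le CW_I\|\phi\|_2^2. \tag{5.11}$$

By (5.10), the second moment operators of $D_IZ$ and $\zeta_I$ therefore have norm at most $CW_I/\nu$ and trace at most $CdW_I/\nu$. The same holds for the restriction of $\zeta_*$ to a cell of level $J_0$.

**Lemma 5.2.** *For either trimming rule:*

(a) $E\|\bar f-h\|_2^2\le C\epsilon^2\lambda$.

(b) *At each level, $\nu^{-1}\sum_IW_IE\|\zeta_I\|_2^2\le C(d/q)\epsilon_J^4\lambda^2$. The same bound holds at $J=J_0$ for the restrictions of $\zeta_*$.*

(c) *$\|E\zeta_I\|_2^2\le C\nu^{-1}W_I\min(1,W_I/t_J)$. For the rule with known $w$, $E\zeta_I=0$.*

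*Proof.* For the first rule, $\sqrt{dt_J/\nu}\ge2a_J$. So $\chi_I=1$ implies $\|D_IZ\|_2^2>dt_J/(4\nu)$, and $\chi_I=0$ implies $\|D_IZ\|_2^2\le4dt_J/\nu$. Hence

$$\Pr(\chi_I=1)\le C\min(1,W_I/t_J),\qquad E\|\zeta_I\|_2^2\le Cd\nu^{-1}\min(W_I,t_J). \tag{5.12}$$

For the second rule, (5.12) is immediate.

It follows that $\sum_I\Pr(\chi_I=1)\le CJt_J^{-r}\le C\epsilon_J^2N_J$. By orthogonality,

$$E\|\bar f-T\tilde f\|_2^2\le C\sum_Ja_J^2\epsilon_J^2N_J\le C\epsilon^2\lambda .$$

Together with Lemma 5.1, this proves (a).

For (b), we have $\sum_IW_I\min(W_I,t_J)\le Jt_J^{2-r}$. Use $J=N_Jw_J^r$, and treat the three parts of $t_J$ separately. Then $qJt_J^{2-r}$ is at most a constant times

$$\frac{qN_Jw_J^2}{\epsilon_J^2}+\frac{(w_Jq^\kappa N_J^{1-\kappa})^{4-r}}{\epsilon_J^2(\nu\lambda)^{2-r}}+(\nu\lambda)^{2-r}(qN_Jw_J^2)^{r-1}\Big(\frac{qw_J}d\Big)^{2-r}.$$

By (2.2), each term is at most $\epsilon_J^4(\nu\lambda)^2$. For known $w$, only the first term occurs. For $\zeta_*$, use $\sum_IW_I^2\le J_0^{2/r}\le Cw_{J_0}^2$ and (2.2).

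For (c), note that $E\zeta_I=-E\chi_ID_ITZ$. Pair this with any curve of unit norm, and apply the Cauchy–Schwarz inequality and (5.12). For known $w$, $\chi_I$ is nonrandom. ∎

**Lemma 5.3.** *Let $T$ be the full band, or the high band with $q\le N_{J_c}$. On $H$, put*

$$\Gamma=\int hh^{\mathrm T},\qquad S=\Gamma+\lambda\mathbf I,\qquad\Delta=S^{-1/2}(A-\Gamma)S^{-1/2}.$$

*Then, for every nonrandom unit vector $u\in H$,*

$$\frac1\nu E\int W\|S^{-1/2}g_1\|^2\le C\epsilon^2\lambda\,\frac dq,\qquad E\|\Delta^{\mathrm T}u\|^2\le C\epsilon^2 .$$

*Proof.* Let $J_*=J_0$ for the full band and $J_*=J_c$ for the high band. By (2.2) and (2.3), $qw_{J_*}\le\epsilon^2\nu\lambda$ in both cases.

Call a scalar or vector spline $\phi=T\phi$ of level $J_1$ *regular* if $\|\phi\|_2\le C$ and $\|D_I\phi\|_2\le CN_J^{-1/2}$ at all levels $J\ge J_0$. The $w_J$ decrease geometrically, so (5.11) gives $\sup_y\|\phi(y)\|^2\le Cw_{J_*}^r$. Hölder's inequality then yields

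$$\int W\|\phi\|^2\le Cw_{J_*},\qquad\sum_IW_I\|D_I\phi\|_2^2\le Cw_J,\qquad\sum_IW_I\|D_I\phi\|_2\le Cw_J\sqrt{N_J}. \tag{5.13}$$

For the last bound, the exponent conjugate to $r$ is at least 2. Interpolation between $\ell^2$ and $\ell^\infty$ bounds the corresponding norm of $(\|D_I\phi\|_2)_I$ by $CN_J^{1/2-1/r}$.

Since $\|S^{-1/2}h\|_2^2=\mathrm{tr}(S^{-1}\Gamma)\le\bar K$, both $S^{-1/2}\bar f_1$ and $\phi=u^{\mathrm T}S^{-1/2}T\tilde f_2$ are regular. Let $\zeta$ be the noise part of $g_1$. Lemma 5.2(b), (5.11) and Minkowski's inequality over the levels give

$$\nu^{-1}E\int W\|\zeta\|^2\le C(d/q)\epsilon^4\lambda^2 .$$

With (5.13), this proves the first assertion.

For the second, write

$$\Delta^{\mathrm T}u=\Big\{\int\phi\,S^{-1/2}\bar f_1-S^{-1/2}\Gamma S^{-1/2}u\Big\}+\int(u^{\mathrm T}S^{-1/2}Z_2)\,S^{-1/2}g_1+S^{-1/2}\int\phi\,\zeta .$$

The first term has mean square at most $C\epsilon^2$, by Lemmas 5.1 and 5.2(a). So does the second, by (5.10), the independence of $Z_2$ and $g_1$, and the first assertion. It remains to show that $E\|\int\phi\zeta\|^2\le C\epsilon^2\lambda$.

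For known $w$, the mean of $\int\phi\zeta$ is zero. For unknown $w$, Lemma 5.2(c), (5.13) and (2.2) bound the contribution of level $J$ to its norm by

$$C\sum_I\frac{W_I\|D_I\phi\|_2}{\sqrt{\nu t_J}}\le Cw_J\sqrt{\frac{N_J}{\nu t_J}}\le C\epsilon_J\sqrt\lambda .$$

These contributions sum to at most $C\epsilon\sqrt\lambda$.

By independence of the cells and (5.13), the centered contribution of level $J$ has mean square at most $Cdw_J/\nu$. For the full band, $\Pi_{J_0}\phi$ is regular, so the contribution of $\zeta_*$ has mean square at most $Cdw_{J_0}/\nu$. Summing the square roots bounds the total centered mean square by $Cdw_{J_*}/\nu\le C\epsilon^2\lambda$. ∎

**Lemma 5.4.** *For the full band, or the high band with $N_{J_c}\ge p$, the halving gives $\|(\mathbf I-P_{\hat H})Tf\|_2^2\le C\eta\lambda$ with probability at least $1-C\eta^2$.*

*Proof.* Consider step $k$, conditionally on the earlier batches, with the notation of Lemma 5.3. Let $P_\Gamma$ project onto the range of $\Gamma$. By Lemmas 5.1 and 5.3 and Markov's inequality, with probability at least $1-C\eta_k^2$,

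$$\|\Delta\|_F\le\eta_k\sqrt{d_k},\qquad\|\Delta^{\mathrm T}P_\Gamma\|\le\eta_k .$$

Let $P=P_{H_k}-P_{H_{k+1}}$. The matrix $A$ differs from $\lambda(\mathbf I-P_\Gamma)\Delta(\mathbf I-P_\Gamma)$ by a matrix of rank at most $2\bar K<d_k/4$. The norm $\|PA^{\mathrm T}\|$ is the singular value of $A$ with index $\lfloor d_k/2\rfloor+1$. Therefore

$$\|PA^{\mathrm T}\|\le\lambda\|\Delta\|_F/\sqrt{d_k/4}\le2\eta_k\lambda .$$

We have the identities

$$P\Gamma S^{-1/2}=PA^{\mathrm T}S^{-1/2}P_\Gamma-PS^{1/2}\Delta^{\mathrm T}P_\Gamma,\qquad S^{1/2}=\Gamma S^{-1/2}+\lambda S^{-1/2}.$$

Put $x=\|P\Gamma S^{-1/2}\|$. The identities give $\|PS^{1/2}\|\le x+\sqrt\lambda$ and $x\le2\eta_k\sqrt\lambda+\eta_k(x+\sqrt\lambda)$. So $x\le6\eta_k\sqrt\lambda$, and

$$\|PTf\|_2^2=\mathrm{tr}(P\Gamma P)\le\bar K\,x\,\|S^{1/2}P\|\le C\eta_k\lambda .$$

The subspaces removed at different steps are orthogonal. Summing these bounds and the failure probabilities over $k$ proves the lemma. ∎

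**Lemma 5.5.** *For a square integrable random matrix $\Xi$, let $|||\Xi|||=\|E(\Xi\otimes\Xi)\|_F^{1/2}$.*

(a) *This is a norm, and $|||\Xi|||^2\le E\|\Xi\|_F^2$. It is unchanged by transposition, and is not increased by multiplication by a nonrandom contraction. For independent $\Xi,\Xi'$ of compatible sizes,*

$$|||\Xi\Xi'|||\le|||\Xi|||\;|||\Xi'|||,\qquad\{E(\mathrm{tr}\,\Xi\Xi')^2\}^{1/2}\le|||\Xi|||\;|||\Xi'||| .$$

(b) *For the low band of Section 3, the coefficient matrix of $g-h$ has $|||\cdot|||$ norm at most $C\epsilon\sqrt\lambda$.*

*Proof.* (a) The entries of $E(\Xi\otimes\Xi)$ are those of the second moment matrix of $\mathrm{vec}\,\Xi$, rearranged. So $|||\Xi|||$ is the Schatten 4-norm of the map $O\mapsto\mathrm{tr}(O^{\mathrm T}\Xi)$ into the square integrable random variables. The Schatten 2-norm of that map is $(E\|\Xi\|_F^2)^{1/2}$. This gives the first assertions.

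The two inequalities follow from independence, the Cauchy–Schwarz inequality, and the identities

$$(\Xi\Xi')\otimes(\Xi\Xi')=(\Xi\otimes\Xi)(\Xi'\otimes\Xi'),\qquad(\mathrm{tr}\,O)^2=\mathrm{tr}(O\otimes O).$$

(b) The term $\bar f-h$ is covered by Lemma 5.2(a). At each level of the low band, $N_J<p=q$ and $t_J\ge w_J$. Lemma 5.2(c) and $\min(1,x)\le x^{r-1}$ give

$$\sum_I\|E\zeta_I\|_2^2\le\frac{CJt_J^{1-r}}\nu\le\frac{CN_Jw_J}\nu\le C\epsilon_J^4\lambda .$$

The centered sum $\sum_I(\zeta_I-E\zeta_I)$ at level $J$ has a block diagonal covariance. The squared Frobenius norm of each block is at most its operator norm times its trace. By Lemma 5.2(b), with $d=q$, the fourth power of the $|||\cdot|||$ norm of this sum is at most

$$C\nu^{-1}\sum_IW_IE\|\zeta_I\|_2^2\le C\epsilon_J^4\lambda^2 .$$

The same argument applies to $\zeta_*$. The triangle inequality and $\sum_J\epsilon_J\le\epsilon$ finish the proof. ∎
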